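# Hard Margin Support Vector Machines with Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive rigorously the learning curve of hard margin support vector machines with permutation symmetric kernels on $N$ uniform binary inputs, for up to $2^{(1-\delta)N}$ examples. Under three nondegeneracy conditions on the kernel and the rule, the margin and the lower tail of the test field follow from a deterministic convex problem, with power law corrections. The conditions hold at all polynomial scales of the model of Dietrich, Opper and Sompolinsky. For a random teacher and a homogeneous kernel of any degree $1\le l\le(\frac12-\delta)N$, their replica formula is exact. It remains exact when a well separated higher level is added and, for small $l/N$, a well separated lower level that is not too low.

PACS numbers: 87.10.+e, 05.90.+m

---

Statistical mechanics describes learning from random examples through a few order parameters. For the perceptron of maximal stability, this description goes back to [1,2]. Support vector machines (SVMs) run the same algorithm in the feature space of a kernel. Dietrich, Opper and Sompolinsky [3] computed their learning curves by the replica method, for $N$ binary inputs and $m\propto N^l$ examples with $l$ fixed. Their main result, the free energy in Eq. (6) of [3], treats the fields as Gaussian, although all features are functions of the same $N$ bits.

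Parts of this picture have since been proved. The maximal margin classifier is understood for Gaussian features [4], and for independent or random features when $m\propto N$ [5]. Kernel ridge regression is understood at every polynomial scale [6]. Penalized convex losses have been treated for random features at $m\propto N^2$, with an extension to higher powers announced [7], and for features with strong concentration properties [8]. To our knowledge, no published result gives the hard margin learning curve when the degree $l$ grows with $N$.

In this Letter, we obtain it for degrees as large as a fraction of $N$. The difficulty is that a hard margin must be met by *every* example. A soft margin solution leaves a small set of violated constraints, which depends on the whole sample and might be very expensive to repair. As in [5], and in recent work on ellipsoid fitting [9], one must exclude sparse dual solutions. Here the features are heavy tailed polynomials, and the sample may contain neighboring or repeated inputs. Our main tool is an inequality for sparse vectors (Lemma 4) that holds in the whole exponential range. A second argument controls the fully learned modes, on which the norm of the SVM exerts almost no restoring force.

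Let $x$ be uniform on $\{-1,1\}^N$, with a label $\sigma=\pm1$ drawn from any conditional distribution. Brackets $\langle\cdot\rangle$ average over fresh examples, and $\|\cdot\|_p$ are the corresponding norms. With $x_S=\prod_{i\in S}x_i$, consider kernels

$$K(x,x')=\sum_S\lambda_Sx_Sx'_S,\qquad \lambda_S\ge0,\quad\sum_S\lambda_S=1,$$

where $\lambda_S$ depends on the mode $S$ only through its level $|S|$. The dependence on $N$ is arbitrary. We write $n_l=\binom Nl$, $\kappa_l=n_l^{-1}\sum_{|S|=l}x_Sx'_S$ and $\|f\|_K^2=\sum_S\langle fx_S\rangle^2/\lambda_S$. Given $m$ independent examples, the SVM $f_0$ minimizes $\frac12\|f\|_K^2$ subject to $\sigma_\mu f(x^\mu)\ge1$. The minimum is $F_0$, the margin is $(2F_0)^{-1/2}$, and the generalization error is $\epsilon_g=P(\sigma f_0(x)\le0)$.

To define the free energy, introduce a cutoff $\Lambda$ and set

$$\phi=\Big(\sigma x_S\sqrt{\min(\lambda_S,\Lambda/m)}\Big)_S,\qquad \ell(h)=\Lambda(1-h)_+ .\tag{1}$$

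The cutoff enters only the formula. The SVM itself keeps the full kernel and the hard constraints. Following an idea of Malzahn and Opper [10], we let the order parameters depend on the input. For a vector $v$ and a vector valued function $y(\phi)$, put

$$\mathcal F(v,y)=\tfrac12|v|^2+\tfrac m2\langle|y|^2\rangle+m\big\langle U(v\cdot\phi,\ \tau_y(\phi),\ y(\phi)\cdot\phi)\big\rangle,\tag{2}$$

$$\tau_y(\phi)=\big(m\,\phi^T\langle yy^T\rangle\phi\big)^{1/2},\qquad U(t,\tau,r)=\inf_{E_zg^2\le r^2}E_z\,\ell\big(t+\tau z+g(z)\big).$$

Here $z$ is a standard Gaussian, and $U=\infty$ for $r<0$. The function $U$ is jointly convex and even in $\tau$, hence nondecreasing for $\tau\ge0$, and $\tau_y(\phi)$ is a seminorm of $y$. So $\mathcal F$ is strongly convex, with a unique minimizer $(v_*,y_*)$. We call its minimum $\mathcal F_*$ and define the predicted field $h_*=v_*\cdot\phi+\tau_{y_*}(\phi)z$.

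**Theorem 1.** *Fix $0<\delta<\frac12$. For every sufficiently small $\beta>0$ there are $\epsilon,c,m_0>0$ with the following property. Let $m_0\le m\le2^{(1-\delta)N}$ and $\Lambda=m^\beta$, and assume:*

*(i) The modes with $\lambda_S\le m^{\epsilon-1}$ have total weight $\sum\lambda_S\ge m^{-\epsilon}$. If $m>2^{(1-\delta)N/2}$, then $\sigma$ is a function of $x$, and this bound holds separately for each parity of $|S|$ that occurs in the expansion of $\sigma$.*

*(ii) $\|f\|_2\le m^\epsilon\big(\langle(\sigma f)_-\rangle+\|f\|_K/\sqrt m\big)$ for all $f$.*

*(iii) $\mathcal F_*\le m^{1+\epsilon}$. If $m>2^{\epsilon N}$, also $E_z\langle(|h_*|-\sqrt\Lambda)_+^2\rangle\le1/\Lambda$.*

*Then for each $t\le\frac12$, with probability at least $1-m^{-c}$, the examples are separable, $|F_0-\mathcal F_*|\le m^{1-c}$, and*

$$P(h_*\le t-m^{-c})-m^{-c}\le P(\sigma f_0\le t)\le P(h_*\le t+m^{-c})+m^{-c}.\tag{3}$$

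The case $t=0$ gives $\epsilon_g$ whenever $h_*$ has little mass near zero. Condition (i) says that the kernel is not yet exhausted. Condition (ii) says that the fully learned modes alone do not separate the labels. It holds for every rule if $\max\lambda_S\le m^{2\epsilon-1}$. Condition (iii) concerns only the deterministic problem.

Both restrictions on $m$ have a reason. With label noise at a fixed rate and $m\gg2^{N/2}$, some input receives both labels. For $m=2^N$, $K=1_{x=x'}$ and $\sigma\equiv1$, the field is $0$ on a fraction $1/e$ of the inputs and $1$ elsewhere, while $h_*$ is Gaussian by symmetry.

The teacher of [3] is $\sigma=\operatorname{sign}u$, where $u=\sum_S\sqrt{\lambda_S}B_Sx_S$ and the $B_S$ are independent random signs. We break ties by the sign of one fixed nonzero term of $u$. For this rule, (2) can collapse to a problem in four variables. Given $\alpha>0$ and nonnegative weights $b_-+b_0+b_+=1$ with $b_0>0$, take independent standard Gaussians $z_-,z_0,z_+,z$ and put

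$$h=\operatorname{sign}\Big(\sum_j\sqrt{b_j}z_j\Big)(c_-z_-+c_0z_0)+\tau z,$$

$$f_*=\min_{c_-,c_0,\tau,r}\Big\{\frac{c_0^2+\tau^2}{2\alpha b_0}+\frac{r^2}2:\ \sqrt{E(1-h)_+^2}\le\frac\tau{\sqrt\alpha}+\sqrt{b_+}\,r\Big\}.\tag{4}$$

At the minimizer, let $q=c_-^2+c_0^2+\tau^2$ and $R=\sqrt{b_-}c_-+\sqrt{b_0}c_0$.

**Theorem 2.** *Consider the random teacher as $N\to\infty$.*

*(a) Let $K=k(x\cdot x'/N)$ with fixed $k(t)=\sum_{j\ge1}k_jt^j$, $k_j\ge0$, $k(1)=1$. Let $m\asymp N^l$ for a fixed integer $l\ge1$, where $k_j>0$ for some $j\ge l$. Then (i)–(iii) hold with probability tending to one.*

*(b) Let $K=b_-\kappa_{l_-}+b_0\kappa_l+b_+\kappa_{l_+}$ with fixed weights, $1\le l\le(\frac12-\delta)N$ and $m/n_l\to\alpha$. If $b_+>0$, assume $n_{l_+}\ge m^{1+\delta}$. If $b_->0$, assume $l_-<l$, $m^{1/3+\delta}\le n_{l_-}\le m^{1-\delta}$, and that $l/N$ is below a positive constant depending on $\delta$ and $b_0$. Then, in probability,*

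$$F_0/m\to f_*,\qquad \epsilon_g\to\pi^{-1}\arccos\big(R/\sqrt q\big).$$

We will see that (4) reproduces Eq. (6) of [3]. In particular, all homogeneous kernels in this range share the learning curve of the simple perceptron.

The proofs use standard concentration inequalities [11]. They also use Bonami's inequality, $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and $f$ of degree at most $d$ [12]. Multiplication by $x_1\cdots x_N$ extends it to levels at least $N-d$. Constants $c,C$ may change from line to line.

We first prepare a soft margin machine for comparison. In Lemmas 1 and 2, $\phi$ is any random vector and $\ell\ge0$ any convex loss such that, for some $L\ge2$,

$$|\phi|^2\le L,\quad m\langle\phi\phi^T\rangle\preceq LI,\quad \operatorname{Lip}\ell\le L,\quad\ell(0)\le L,\quad \eta:=m^{-1}+m\langle(\phi\cdot\phi')^4\rangle\le1 .$$

We write $X\lesssim Y$ for $X\le(L\log m)^CY$. A quantity is *small* if its root mean square is $\lesssim\eta^c$. Let $\mathcal M(\theta)=m\langle\theta\phi\phi^T\rangle$. The assumptions and duality give $\|\mathcal M(\theta)\|\le L\sup|\theta|$ and

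$$\begin{aligned}m\langle(b\cdot\phi)^2\rangle&\le L|b|^2,& |m\langle\theta\phi\rangle|^2&\le Lm\langle\theta^2\rangle,\\ m\langle(\phi^TX\phi)^2\rangle&\le L^2\|X\|_F^2,&\|\mathcal M(\theta)\|_F^2&\le L^2m\langle\theta^2\rangle.\end{aligned}\tag{5}$$

Define $a(h,\chi)$ by $-a\in\partial\ell(h+\chi a)$, and let $a'=\partial a/\partial h$. Take a vector $v$ and nonnegative functions $\tau(\phi),\chi(\phi)$, with $\chi>0$ if $\ell$ is not smooth. Let $A,D,\Gamma$ be the $z$-averages of $a,a^2,-a'$ at $h=v\cdot\phi+\tau z$. With $G=(I+\mathcal M(\Gamma))^{-1}$, the order parameter equations are

$$v=m\langle A\phi\rangle,\qquad\chi=\phi^TG\phi,\qquad\tau^2=\phi^TG\mathcal M(D)G\phi.\tag{6}$$

**Lemma 1.** *Suppose $\chi,\Gamma\lesssim1$ and (6) holds up to errors $d\le1$, measured by $|\cdot|/\sqrt m$ in the first equation and by $\langle|\cdot|\rangle$ in the others. Then $E_z\langle(h-h_*)^2\rangle\lesssim\sqrt d$. Up to an error $\lesssim\sqrt d$,*

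$$\frac{\mathcal F_*}m=\frac{|v|^2}{2m}+\Big\langle\tfrac12(D\chi-\Gamma\tau^2)+E_z\ell(h+\chi a)\Big\rangle.\tag{7}$$

*Proof.* Convexity of $\ell$, the identity $E_z[az]=-\Gamma\tau$ and Cauchy–Schwarz give

$$U(t',\tau',r')\ge E_z\ell(h+\chi a)-A(t'-v\cdot\phi)+\Gamma\tau(\tau'-\tau)-\sqrt D\,(r'-\chi\sqrt D),$$

with equality at $(v\cdot\phi,\tau,\chi\sqrt D)$. Insert the arguments belonging to $(v_*,y_*)$, whose norm is controlled by $\mathcal F_*\le m\ell(0)$. Put $y=\sqrt D\,G\phi$. Since $U$ is Lipschitz for $r\ge0$, we may replace $m\langle A\phi\rangle,\tau,\chi\sqrt D$ by $v,\tau_y,y\cdot\phi$ at an average cost $\lesssim\sqrt d$.

Now use $\tau_y\tau_{y_*}\ge m\phi^T\langle yy_*^T\rangle\phi$ and $y+\mathcal M(\Gamma)y=\sqrt D\phi$. Up to an error $\lesssim m\sqrt d$, we obtain

$$\mathcal F_*\ge\mathcal F(v,y)+\tfrac12|v-v_*|^2+\tfrac m2\langle|y-y_*|^2\rangle .$$

As $\mathcal F_*\le\mathcal F(v,y)$, the first claim follows from (5). The second follows from $\langle|y|^2\rangle=\langle D\phi^TG\phi-\Gamma\tau_y^2\rangle$. ∎

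**Lemma 2.** *Let $w^+$ minimize $\frac12|w|^2+\sum_{\mu\le m}\ell(w\cdot\phi_\mu)$, with minimum $F_1$. For each 1-Lipschitz $\theta$, the quantities*

$$(F_1-\mathcal F_*)/m,\qquad\langle\theta(w^+\cdot\phi)-E_z\theta(h_*)\rangle,\qquad E\langle(w^+\cdot\phi)^2-h_*^2\rangle$$

*are small. The last two remain small if one example is omitted.*

*Proof.* We use the cavity method, in the leave-one-out form of [13]. Gaussian smoothing on a scale $s$ changes $\ell$ by at most $Ls$. By strong convexity, it changes the fields of both problems by $\lesssim\sqrt s$ in $L^2$. Taking for $s$ a sufficiently low power of $\eta$ and enlarging $L$, we may assume that $\ell$ and $\theta$ have six derivatives bounded by $L$.

Let $\Omega=1+\|\sum_{\mu<m}\phi_\mu\phi_\mu^T\|$. The matrix Chernoff bound [14] gives

$$P(\Omega\ge1+tL)\le2(m+1)(e/t)^t\qquad(t\ge2).\tag{8}$$

The analogues of (5) for sums over the examples hold with factors of $\Omega$. Every fixed moment of $\Omega$ is $\lesssim1$, so Hölder's inequality absorbs these factors, and we suppress them.

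Let $w$ be the solution for the first $m-1$ examples and $Q$ its inverse Hessian, so that $0\preceq Q\preceq I$. Write $\phi=\phi_m$, $h=w\cdot\phi$, $\hat\chi=\phi^TQ\phi$ and $p_\mu=\phi_\mu^TQ\phi$. Let $\phi',\phi''$ be fresh examples. For any finite measures $\nu,\nu'$, the integral $\iint(\phi^TQ\phi')^4d\nu\,d\nu'$ is at most the product of the norms of $\int\phi^{\otimes4}d\nu$ and $\int\phi^{\otimes4}d\nu'$. Hence

$$mE(\phi^TQ\phi')^4\le\eta,\qquad E\sum_\mu p_\mu^4\lesssim\sqrt\eta.\tag{9}$$

Put $\hat a=a(h,\hat\chi)$. At $w+\hat aQ\phi$, the gradient of the full objective is $\sum r_\mu\phi_\mu$ with $|r_\mu|\lesssim p_\mu^2$. So

$$w^+=w+\hat aQ\phi+e,\qquad|e|\lesssim1,\quad|e|\text{ small}.\tag{10}$$

The Hessian changes by $\ell''(w^+\cdot\phi)\phi\phi^T+\hat aY$, where $Y=\sum\ell'''(w\cdot\phi_\mu)p_\mu\phi_\mu\phi_\mu^T$, plus a remainder of small Frobenius norm. Here $\|Y\|_F\lesssim1$ and $\|Y\|$ is small. Inversion gives, up to small errors in Frobenius and Euclidean norm,

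$$Q^+=Q+a'Q\phi\phi^TQ-\hat aQYQ,\qquad\ell''(w^+\cdot\phi)Q^+\phi=-a'Q\phi.\tag{11}$$

Let $Z$ and $Z^+$ be the values of a symmetric statistic for $m-1$ and $m$ examples. The Efron–Stein inequality bounds both variances by $4mE|Z^+-Z|^2$. Apply this first to $\phi'^TQ\phi'$. We have

$$\phi'^TQYQ\phi'=\phi^TQ\sum_\mu\ell'''(w\cdot\phi_\mu)(\phi_\mu^TQ\phi')^2\phi_\mu .$$

Averaging its square over $\phi$ by (5) and using (9), we find that $\hat\chi-\chi$ is small, where $\chi=\phi^T(EQ)\phi$.

Next let $\theta$ be a smooth function of the field, which may also depend on the example. By (9) and (10), $\theta(w\cdot\phi')$ changes by $\hat a\theta'\phi'^TQ\phi+\rho$, with $mE\rho^2$ small. We claim that

$$\langle\theta(h)\rangle,\qquad\frac{\mathcal M(\theta(h))}{\sqrt m},\qquad\frac{m\langle\theta(h)\phi\rangle-\mathcal M(E\theta'(h))\,w}{\sqrt m}\tag{12}$$

have small fluctuations. In $E\theta'(h)$, the example $\phi$ is held fixed. The remainders $\rho$ and $e$ are handled by (5), and the main increments as follows.

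- For the first statistic, the main increment has mean square $\lesssim m^{-2}$.
- For the second, averaging over $\phi$ bounds the main contribution to the variance by $\lesssim mE\big[|\phi'^TQ\mathcal M(1)Q\phi''|(\phi'\cdot\phi'')^2\big]\lesssim\sqrt\eta$.
- For the third, the main increment is $m^{-1/2}\hat a\,\mathcal M(\theta'-E\theta')Q\phi$. It is controlled by the second statistic applied to $\theta'$.

Let $v=Ew$, $\tilde w=w-v$, $\Sigma=E\tilde w\tilde w^T$ and $\tau^2=\phi^T\Sigma\phi$. Take the scalar product of the third statistic with $\tilde w/\sqrt m$, which is $\lesssim1$, and average. Since $\theta$ may carry a sign depending on $\phi$,

$$\big\langle\,|E[(\tilde w\cdot\phi)\theta(h)]-\tau^2E\theta'(h)|\,\big\rangle\ \text{ is small.}\tag{13}$$

This is Stein's characterization of the Gaussian. It bounds the derivative in $s\in[0,1]$ of $E\theta(v\cdot\phi+s\tilde w\cdot\phi+\sqrt{1-s^2}\,\tau z)$. Therefore $\langle|E\theta(h)-E_z\theta(v\cdot\phi+\tau z)|\rangle$ is small.

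It remains to verify (6). For the moment, define $A,D,\Gamma$ with the true distribution of $h$. Stationarity gives $w^+=\sum a_\mu\phi_\mu$, where $a_m-a(h,\chi)$ is small. Taking expectations gives the first equation.

For the other two, measure matrices by $[X]=\sup\langle|\phi^TPXP'\phi|\rangle$, the supremum being over contractions $P,P'$. This seminorm satisfies $[X]\le L\|X\|_F/\sqrt m$ and $[bb'^T]\le L|b||b'|/m$. Up to errors that are small in it, (10)–(12) give

$$I=EQ^++mE\big[\ell''(w^+\cdot\phi)Q^+\phi\phi^T\big]\approx(EQ)(I+\mathcal M(\Gamma)),$$

$$\Sigma\approx E\big[w^+(w^+-v)^T\big]=mE\big[a_m\phi\,(\tilde w+\hat aQ\phi+e)^T\big]\approx-\mathcal M(\Gamma)\Sigma+\mathcal M(D)G .$$

Hence $EQ\approx G$ and $\Sigma\approx G\mathcal M(D)G$. All matrices in (6) have norm $\lesssim1$, so (5) now lets us pass to the Gaussian averages $A,D,\Gamma$. Lemma 1 yields the claims about the fields.

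Finally, take the trace of the exact equality in the last display and use (13). This gives $E|w^+|^2/m\approx|v|^2/m+\langle D\chi-\Gamma\tau^2\rangle$. Together with (10), it shows that $EF_1/m$ agrees with (7). Adding an example raises the minimum by an amount between $0$ and $\ell(h)$, so $\operatorname{Var}F_1\lesssim m$. ∎

We now return to the cube.

**Lemma 3.** *If $m\le2^{(1-\delta)N}$, a symmetric kernel with $\sum\lambda_S\le1$ and $m\lambda_S\le L$ satisfies $m\langle K^4\rangle\lesssim m^{-c(\delta)}$.*

*Proof.* The part of $K$ on levels with $n_l>m^{1+\delta/2}$ has $m\langle K^4\rangle\le m\sum\lambda_S^2\le m^{-\delta/2}$. There are $O(\log m)$ other levels. By the triangle inequality in $L^4$ we may treat them separately, and by symmetry we may take $l\le N/2$.

Let $\pi_l$ be the probability that the symmetric difference of three independent random $l$-sets has size $l$. Then $\langle\kappa_l^4\rangle=\pi_l/n_l$, so level $l$ contributes at most $L^4\min(1,n_l/m)^3\pi_l$.

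For $l\le N/81$, Bonami's inequality gives $\pi_l\le9^l/n_l\le n_l^{-1/2}$, which suffices. Otherwise $N=O(\log m)$. Put $t=1-2l/N$ and replace the three sets by Bernoulli sets of density $l/N$, at the cost of a factor $(N+1)^3$. Their symmetric difference has density $(1-t^3)/2$, so Hoeffding's inequality gives $\pi_l\le(N+1)^3e^{-cNt^2}$. Finally, $e^{-Nt^2}\le(N+1)n_l2^{-N}\le(N+1)m^{-\delta/2}$. ∎

For the choice (1) with $\beta$ sufficiently small, all errors in Lemma 2 are thus below $\Lambda^{-3}$. From now on, $X\preccurlyeq Y$ means that, for large $m$, $X/Y$ is at most a power of $m$ whose exponent tends to zero with $\epsilon$. The constant $\epsilon$ is chosen last. An event is *typical* if it has probability at least $1-m^{-c}$.

We turn to the hard constraints. Let $K'$ be the part of $K$ with $\lambda_S\le m^{\epsilon-1}$. Let $\psi_\mu$ be its feature vectors multiplied by the labels, and put $T_a=\sum a_\mu\psi_\mu$.

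**Lemma 4.** *Fix $0<\gamma<\frac12$ and let $m\le2^{(1-\delta)N}$. If (i) holds with $\epsilon$ small enough, then typically*

$$|a|_2\le m^{3\gamma}\big(|T_a|+|a|_1/\sqrt m\big)\qquad\text{for all }a\ge0.\tag{14}$$

The idea is as follows. If $T_a$ nearly vanishes, the field that each example produces on itself must be cancelled by the others. A random subsample, in the spirit of Maurey's method [15], reproduces the cancelling field. It is then large on many examples but on almost no fresh inputs. This is impossible for a function with a short description.

*Proof.* By (8), typically $\|\sum\psi_\mu\psi_\mu^T\|\preccurlyeq1$. The entries of $a$ beyond the $s=\lfloor m^{1-\gamma}\rfloor$ largest have Euclidean norm at most $|a|_1/\sqrt s$. It therefore suffices to prove $|a|_2\le m^{2\gamma}|T_a|$ when $a\ge0$ has at most $s$ nonzero entries.

We use the compression principle [16]. Suppose a fixed recipe builds a set $\mathcal A$ of inputs from $j\ge1$ examples and $O(j)$ integers of size $m^{O(1)}$. By Chernoff's bound and a union bound, typically all such sets satisfy

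$$\#\{\mu:x^\mu\in\mathcal A\}\le2mP(\mathcal A)+O(j\log m).\tag{15}$$

*First, we isolate strongly correlated examples.* Fix $\rho>0$ with binary entropy at most $\delta/2$. If the Hamming distance of $x,x'$ lies in $[\rho N,(1-\rho)N]$, then

$$|\kappa_l(x,x')|\le2e^{-c\min(l,N-l)}.\tag{16}$$

Indeed, $\kappa_l=E(-1)^{|S\cap T|}$, where $S$ is a fixed $l$-set and $T$ is a random set whose size is that distance. Take $l\le N/2$ and pair $\lfloor\rho l/2\rfloor$ elements of $S$ with distinct elements outside $S$. Sets $T$ that split a pair cancel, by exchanging the elements of the first such pair. Each successive pair is split with conditional probability at least $\rho^2/2$. This proves (16).

Levels with $n_l<\sqrt m$ contribute $\preccurlyeq m^{-1/2}$ to $K'$. For the other levels with $\min(l,N-l)\le(\log m)/40$, Bonami's inequality with $p=20$ gives $|\kappa_l|\le m^{-1/16}$, outside a total probability $m^{-3}$. The remaining levels are covered by (16).

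Call two inputs *near* if their distance is outside $[\rho N,(1-\rho)N]$ or if $|K'|>m^{-c_1}$. For a suitable $c_1(\delta)>0$, these bounds give

$$P(\text{near})\le2^{1-(1-\delta/2)N}+m^{-3}\le m^{-1-c_1}.$$

Counting trees shows that the connected clusters of near examples typically have size $O(1)$. If $m\le2^{(1-\delta)N/2}$, they are typically single points.

We claim that there is $b\succcurlyeq1$ such that, for every $a\ge0$, each cluster $C$ has a member $\nu$ with

$$\psi_\nu\cdot T_{a_C}\ge b\,|a_C|_1.\tag{17}$$

Here $a_C$ is the restriction of $a$ to $C$. For single points this is (i).

In the other case $N=O(\log m)$. Change coordinates so that a given member is $\mathbf 1=(1,\dots,1)$. All members are constant on some common block of $cN$ coordinates. For each member other than $\pm\mathbf 1$, choose a coordinate where it differs from its value on the block. Pair the $j=O(1)$ chosen coordinates with distinct coordinates of the block. Multiply the factors $(x_i+x_{i'})/2$ of these pairs by the average of all monomials of degree $l-j$ in the other variables.

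The resulting function lies on level $l$, equals $1$ at $\mathbf 1$, and vanishes at the members other than $\pm\mathbf 1$. Its squared $L^2$ norm is at most $N^{2j}/n_l$. By (i), each required parity has a level of $K'$ with weight $\succcurlyeq1$, which forces $j\le l\le N-j$. Combining the parities gives $f$ with $\|f\|_{K'}\preccurlyeq1$ that equals $\sigma$ at $\pm\mathbf 1$ and zero at the other members. Testing $T_{a_C}$ against these functions gives $|T_{a_C}|\succcurlyeq|a_C|_1$. Since $|T_{a_C}|^2=\sum_{\nu\in C}a_\nu\psi_\nu\cdot T_{a_C}$, (17) follows.

*Second, we show that a small set of examples influences few inputs.* Let $W=K'^2$ on pairs that are not near, and $W=0$ otherwise. By (16), the operator with kernel $mW$ has eigenvalues of modulus $\preccurlyeq e^{-c\min(l,N-l)}$. By the dual form of Bonami's inequality, an indicator $1_{\mathcal B}$ has squared norm at most $2\cdot3^dP(\mathcal B)^{3/2}$ on the levels with $\min(l,N-l)\le d$. Take $d=(\gamma/8)\log m$. For $g(x)=m\langle W(x,\cdot)1_{\mathcal B}\rangle$ we obtain

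$$0\le g\preccurlyeq1,\qquad\|g\|_2^2\le m^{-c_2}P(\mathcal B)\quad\text{if }P(\mathcal B)\le m^{-\gamma/2}.\tag{18}$$

Put $\omega=m^{-\min(c_1,c_2,\gamma)/20}$. For a set $I$ of at most $s$ examples, let $V_I=\sum_{\mu\in I}W(\cdot,x^\mu)$. We claim that

$$\{V_I>\omega\}\text{ has probability at most }\omega|I|/m\text{ and contains at most }\omega|I|\text{ examples.}\tag{19}$$

Since $W\le m^{-2c_1}$, the set is empty if $|I|\le m^{c_1}$. Otherwise keep each element of $I$ with probability $\omega^5$. By Chernoff's bound, some outcome $I'$ has $|I'|\le2\omega^5|I|$ and

$$|\omega^{-5}V_{I'}-V_I|\le(V_I+\omega)/8$$

at all examples and outside a set of probability $m^{-5}$. Up to this exception, $\mathcal B=\{\omega^{-5}V_{I'}>\omega/2\}$ contains $\{V_I>\omega\}$, and $V_I>\omega/3$ on $\mathcal B$.

Markov's inequality gives $mP(\mathcal B)\preccurlyeq|I|/\omega$. So (18) applies and yields $mP(g>\omega^3)\le\omega^4|I|$. The function $g$ is determined by $I'$. By (15), only $O(\omega^4|I|)$ examples have $g>\omega^3$. Therefore

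$$\tfrac\omega3\,mP(\mathcal B)-m^{-4}\le m\langle V_I1_{\mathcal B}\rangle=\sum_{\mu\in I}g(x^\mu)\le2\omega^3|I| .$$

Thus $mP(\mathcal B)=O(\omega^2|I|)$, and (15) applied to $\mathcal B$ proves (19).

*Third, we subsample a sparse vector.* Order the cluster masses $|a_C|_1$ as $A_1\ge A_2\ge\cdots$. Choose $k$ to maximize $k^{1/2+\gamma}A_k$, and scale $a$ so that $A_k=1$. Then $A_j\le(k/j)^{1/2+\gamma}$, and $|a|_2=O(m^\gamma\sqrt k)$. With $p=\omega^{1/10}$, it is enough to exclude $|T_a|\le p^\gamma\sqrt k$.

Suppose that this bound holds. Discard all clusters after the first $k/p$, which changes $a$ by $O(p^\gamma\sqrt k)$ in Euclidean norm. Let $I$ be the remaining support and $f=\sum_Ia_\mu\sigma_\mu K'(\cdot,x^\mu)$. Both $\sum_\nu f(x^\nu)^2$ and $m\|f\|_2^2$ are $\preccurlyeq p^{2\gamma}k$. So $|f|>b/8$ on only $o(k)$ examples, and on inputs of probability $o(k/m)$.

If $k\le p^{-2}$, the other clusters contribute at most $p^{-5}m^{-c_1}=o(b)$ to the field of any example. Then (17) gives $k$ examples with $|f|>b/8$, a contradiction.

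If $k>p^{-2}$, keep the first $\lfloor pk\rfloor$ clusters unchanged. Keep each later one with probability $p^2$, multiplying its coefficients by $p^{-2}$. Call the resulting function $\tilde f$. The randomized clusters have masses at most $1/p$. At a point with $V_I\le\omega$, Hoeffding's inequality shows that the contribution of the clusters not near it changes by at most $p^2\log m=o(b)$, except with probability $e^{-c\log^2m}$. Using (19), we can fix an outcome that keeps $O(pk)$ clusters and has two properties.

- All but $o(k)$ of the first $k$ clusters are not kept, and their member $\nu$ from (17) has $V_I\le\omega$ and $|f|\le b/8$. Its own cluster is missing from $\tilde f$, so $|\tilde f(x^\nu)|\ge3b/4$.
- Outside probability $o(k/m)$, a fresh input is near no element of $I$ and has $V_I\le\omega$, $|f|\le b/8$ and $|\tilde f|\le b/4$.

Round the coefficients of $\tilde f$ to multiples of $m^{-2}$. The set $\{|\tilde f|>b/2\}$ then contains $k-o(k)$ examples, whereas (15) allows only $o(k)$. ∎

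*Proof of Theorem 1.* Symmetrization, contraction and the bounded differences inequality give

$$\Big|\frac1m\sum_\mu(\sigma_\mu f(x^\mu))_--\langle(\sigma f)_-\rangle\Big|\le\frac{\log m}{\sqrt m}\|f\|_K\qquad\text{for all }f,\tag{20}$$

except with probability $e^{-c\log^2m}$. The same holds for every sample with one example omitted. By (ii), any $f$ with $\|f\|_K^2\preccurlyeq m$ and total training violation $\preccurlyeq m$ therefore has $\|f\|_2\preccurlyeq1$.

Let $f_1$ be the soft margin machine for (1). Its kernel $K_\Lambda$ satisfies

$$\|f\|_K^2\le\|f\|_{K_\Lambda}^2\le\|f\|_K^2+(m/\Lambda)\|f\|_2^2.\tag{21}$$

By Lemma 2 and (iii), typically $F_1\preccurlyeq m$. So the violations $\xi_\mu=(1-\sigma_\mu f_1(x^\mu))_+$ satisfy $|\xi|_1\preccurlyeq m/\Lambda$. Let $h_\mu$ be the field of example $\mu$ when it is left out of training. Including an example cannot raise its loss, so $\xi_\mu\le1+|h_\mu|$. Hence

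$$|\xi|_2^2\le2(1+\sqrt\Lambda)|\xi|_1+\sum_\mu(|h_\mu|-\sqrt\Lambda)_+^2 .$$

The function $(|h|-\sqrt\Lambda)_+^2$ differs from $h^2$ by a $2\sqrt\Lambda$-Lipschitz function. If $m>2^{\epsilon N}$, Lemma 2 and (iii) thus bound the mean of the last sum by $O(m/\Lambda)$.

If $m\le2^{\epsilon N}$, we use instead that each leave-one-out machine typically has $\|f\|_2\preccurlyeq1$ and $\|f\|_K^2\preccurlyeq m$. Levels with $n_l\le m^2$ have $\min(l,N-l)\le2\log m/\log(1/2\epsilon)$, so this part of $f$ has $L^4$ norm $\preccurlyeq1$. The rest has squared $L^2$ norm $\preccurlyeq1/m$. Restricted to these typical events, the sum has mean $\preccurlyeq m/\Lambda$. In both cases, typically $|\xi|_2^2\le m\Lambda^{-1/3}$.

Apply Lemma 4 with $m^{3\gamma}=\Lambda^{1/12}=:1/\zeta$. For $a\ge0$, let $f_a=\sum a_\mu\sigma_\mu K(\cdot,x^\mu)$, so that $|T_a|\le\|f_a\|_K$. Then

$$|a|_1\le\|f_1\|_K\|f_a\|_K+|\xi|_2|a|_2\le\big(\|f_1\|_K+\zeta\sqrt m\big)\|f_a\|_K+\zeta|a|_1 .$$

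The maximal margin equals the minimum of $\|f_a\|_K$ over $a\ge0$ with $|a|_1=1$. So the examples are separable, and $F_0-F_1\preccurlyeq\zeta m$.

It follows that $\|f_0\|_2\preccurlyeq1$. By (21), the soft objective at $f_0$ exceeds $F_0$ by $\preccurlyeq m/\Lambda$. Thus $|F_0-F_1|\preccurlyeq\zeta m$, which proves the claim about $F_0$. Strong convexity also gives $\|f_0-f_1\|_K^2\le\omega^{10}m$, where now $\omega=\zeta^{1/11}$.

This does not yet compare the test fields, because modes with large eigenvalues cost almost nothing. Let $\{i,j\}=\{0,1\}$ and $h_i=\sigma f_i$. At most $\omega^5m$ modes have $\lambda_S>\omega^{-5}/m$. Approximate this part of $f_i-f_j$, within $1/m$ in $\|\cdot\|_K$, from a fixed net of size $\exp O(\omega^5m\log m)$. This gives $h_i-h_j=g+r$, with $\sigma g$ in the net.

The remainder has $\|r\|_2\le\omega^{5/2}+1/m$. By (20), $|r|\le\omega$ except on a fraction $\omega$ of the training examples and of fresh examples. Also $h_j\ge1-\omega$ on all but $\omega m$ examples. So, outside a set $J$ of at most $2\omega m$ indices, every example in $\mathcal A=\{g>2\omega\}$ satisfies

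$$h_i>1,\qquad h_i-g\ge1-2\omega .$$

By the first inequality, machine $i$ is unchanged if we delete all these examples. By the second, none of them lies in $\mathcal B=\mathcal A\cap\{h_i-g<1-2\omega\}$.

Now fix $g$ and $J$, and define $\mathcal B$ from the machine trained on the retained examples. Given these, the deleted examples are independent draws from $\mathcal A$, and their number is binomial. The probability that $P(\mathcal B)>\sqrt\omega$ while none of them falls in $\mathcal B$ is therefore at most $(1-\sqrt\omega)^{m-|J|}$. There are only $\exp O(\omega m\log m)$ pairs $(g,J)$, so typically $P(\mathcal B)\le\sqrt\omega$.

A fresh example outside $\mathcal B$ with $|r|\le\omega$ has $\min(h_i,1)\le\min(h_j,1)+3\omega$. This holds for both choices of $i$. Applying Lemma 2 to ramp functions of width $\omega$ proves (3). ∎

We finally specialize to the random teacher.

*Proof of Theorem 2.* Condition (i) is immediate in both parts. In (a), the weight of level $j$ tends to $k_j$. In (b), the parity clause is needed only when $b_-=0$. Then either both parities have fixed positive weight, or $\sigma$ has the parity of $l$.

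Condition (ii) is trivial in (b) if $b_-=0$. In the remaining cases $(\log m)/N$ is as small as we wish, and modes with $\lambda_S=O(1/m)$ carry weight bounded below. Write $u=u'+u''$, with $u''$ on those modes. Let $V$ be the span of the at most $m^{1-\epsilon}$ modes with $\lambda_S>m^{\epsilon-1}$, and fix $\epsilon_1\ll\epsilon$.

Bonami's inequality gives $\|g\|_1\ge m^{-\epsilon_1}$ for every $g\in V$ with $\|g\|_2=1$. By the inequalities of Hoeffding and Markov, typically $|u'|^2\le8\epsilon_1\log m$ outside a fraction $m^{-3\epsilon_1}$ of the inputs. With $\vartheta(u)=u_+-(u-1)_+$, we have

$$\langle(\sigma g)_-\rangle\ge Z_g:=\langle\vartheta(u)g_-+\vartheta(-u)g_+\rangle .$$

Given $u'$, the Berry–Esseen theorem yields $EZ_g\ge m^{-O(\epsilon_1)}$. As a function of the signs in $u''$, $Z_g$ is a difference of two convex functions with Lipschitz constants $O(m^{-1/2})$. Talagrand's inequality [11] bounds deviations of size $t$ by $Ce^{-cmt^2}$. A union bound over a $1/m$-net gives $\|g\|_2\le m^{O(\epsilon_1)}\langle(\sigma g)_-\rangle$ on all of $V$. The part of $f$ outside $V$ has $L^2$ norm at most $m^{\epsilon/2}\|f\|_K/\sqrt m$, and (ii) follows.

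For (iii) in part (a), choose $j>l$ with $k_j>0$ and set $t=0$. If there is no such $j$, take $j=l$ and $t=\log m$. Let $\phi^{(j)}$ be the part of $\phi$ on level $j$, and choose

$$v\cdot\phi=t|u|,\qquad r(x)=\big(E_z(1-t|u|-z)_+^2\big)^{1/2},\qquad y=r\,\phi^{(j)}/|\phi^{(j)}|^2 .$$

Bonami's inequality gives $\tau_y^2\le3^j(m/n_j)\|r\|_4^2$. This tends to zero in probability, by the Berry–Esseen theorem when $j=l$. Then $U=0$, so $\mathcal F_*=O(m\log^2m)$. Part (a) is proved.

For (b), note that (4) is convex and strictly feasible. To see feasibility, take $r$ large if $b_+>0$. Otherwise take $\tau=1$ and $(c_-,c_0)$ a large multiple of $(\sqrt{b_-},\sqrt{b_0})$. The constraint bounds $c_-$ on sublevel sets, so a minimizer exists. No feasible point has objective zero. Hence the constraint is active, its multiplier $\nu$ is positive, and stationarity gives $\tau>0$. The objective is strictly convex in $c_0,\tau,r$, and $E(1-h)_+^2$ is strictly convex in $c_-$. So the minimizer is unique.

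Now replace $\alpha$ by $m/n_l$ and add $c_-^2/2\Lambda$ to the objective. By compactness and strict feasibility, the new minimizers and multipliers converge to the old ones. Put $\chi=\sqrt{E(1-h)_+^2}/\nu$, $a=(1-h)_+/\chi$ and $\bar\Gamma=P(h<1)/\chi$. Then $Ea^2=\nu^2$, and the optimality conditions read

$$\begin{gathered}c_-=\Lambda E[\sigma az_-],\qquad c_0=\alpha b_0E[\sigma az_0],\qquad r=\nu\sqrt{b_+},\\ \chi=b_++\frac{b_0}{1+\alpha b_0\bar\Gamma},\qquad\tau=\sqrt\alpha\,\nu\,(\chi-b_+).\end{gathered}\tag{22}$$

Write the teacher as $u=\sum\sqrt{b_j}z_j(x)$, with $z_j$ its normalized part on each level. We apply Lemma 1 with $v\cdot\phi=\sigma(c_-z_-+c_0z_0)$ and these constants $\tau,\chi$. The loss (1) caps $a$ at $\Lambda$, which changes Gaussian averages by less than any power of $m$.

The quantities $D,\Gamma,\sigma A$ are functions of $(z_-,z_0,z_+)$, and $\sigma A$ is odd. Subtract the Gaussian mean from the first two and the linear Hermite part from the third. Call the remainder $\theta$ in each case. We need to bound the quadratic forms

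$$m\langle\theta(x)\theta(x')K_\Lambda^2\rangle\ \text{ and }\ \langle\theta\rangle^2\quad\text{for }D,\Gamma;\qquad m\langle\theta(x)\theta(x')K_\Lambda\rangle\quad\text{for }\sigma A.\tag{23}$$

Suppose first that the $B_S$ are Gaussian. Let $\varrho$ be the largest of the $|\kappa_j|$ occurring in $K$. Mehler's formula gives $|E\theta(x)\theta(x')|\le C\varrho$ for $D$ and $\Gamma$, and $\le C\varrho^3$ for $\sigma A$.

Moreover, $m\langle\varrho^6\rangle\le m^{-c}$. For levels $l$ and $l_+$ this follows from Lemma 3. For $l_-$ it follows from Bonami's bound $m\langle\kappa_{l_-}^6\rangle\le5^{3l_-}m^{-3\delta}$, since $l/N$ is small. As $m\langle K_\Lambda^2\rangle\le\Lambda$, Hölder's inequality bounds the means of (23) by $\Lambda^Cm^{-c}$.

To pass to signs, note that the forms (23) are nonnegative, with norm at most $\Lambda$ on $L^2$. The functions $\theta$ are Lipschitz on each side of the plane $u=0$. Smoothing them on a scale $s$ changes them by at most $\Lambda^C(s+\max\sqrt{\lambda_S})$ in mean square, by the Berry–Esseen theorem. Lindeberg's replacement of the $B_S$, one at a time, then costs at most $\Lambda^Cs^{-3}\sum\lambda_S^{3/2}$. Since $\max\lambda_S\le m^{-1/3}$, the choice $s=m^{-1/24}$ preserves the bound $\Lambda^Cm^{-c}$.

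In (6) we may therefore replace $D$ and $\Gamma$ by $\nu^2$ and $\bar\Gamma$, and $\sigma A$ by its linear part. Then $G$ is diagonal, and (6) reduces to (22) up to errors $\Lambda^Cm^{-\delta}$. Lemma 1 shows that $h_*$ is within $\Lambda^Cm^{-c}$ of our trial field in $L^2$, and (7) gives $\mathcal F_*/m\to f_*$. For each $x$, the trial field has sub-Gaussian tails over the teacher. So (iii) holds for small $\beta$. The bound on $\langle\theta\rangle^2$ applies equally to Lipschitz functions of the trial field, whose distribution therefore converges to that of $h$ in (4). This distribution is continuous, with $P(h\le0)=\pi^{-1}\arccos(R/\sqrt q)$. Theorem 1 completes the proof. ∎

To compare with the replica result, let $\Lambda\to\infty$ in (22). Integration by parts gives $E[\sigma az_j]=\hat R\sqrt{b_j}-\bar\Gamma c_j$ for $j=-,0$, with a common constant $\hat R$. Hence $\bar\Gamma R=\hat R(1-\chi)$. Substitution shows that $(q,R,\chi)$ is a stationary point, with value $f_*$, of

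$$\frac{E(1-h)_+^2}{2\chi}-\frac1{2\alpha}\Big(\frac1{\chi-b_+}-\frac1{b_0}\Big)\Big(q-\frac{R^2}{1-\chi}\Big).$$

This is Eq. (6) of [3], normalized per example.

The restriction $n_{l_-}\ge m^{1/3+\delta}$ was used to ensure that cubic functions of the learned part of the teacher are not themselves learned. Without it we make no claim for the scalar formula, although Theorem 2(a) still describes the polynomial scales through (2). The exponents in our error bounds are small, and we have not tried to optimize them.

---

[1] E. Gardner, J. Phys. A **21**, 257 (1988).

[2] M. Opper, W. Kinzel, J. Kleinz and R. Nehl, J. Phys. A **23**, L581 (1990).

[3] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999); arXiv:cond-mat/9811421.

[4] A. Montanari, F. Ruan, Y. Sohn and J. Yan, arXiv:1911.01544; B. Loureiro *et al.*, arXiv:2102.08127.

[5] A. Montanari, F. Ruan, B. Saeed and Y. Sohn, arXiv:2310.00176.

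[6] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington, arXiv:2205.14846.

[7] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.

[8] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, arXiv:2604.03146; T. Zhang, C. Louart, M. Tiomoko and Z. Liao, arXiv:2611.27754.

[9] T. Misiakiewicz and G. G. Wen, arXiv:2608.10184; F. Koehler and Y. Sohn, arXiv:2608.27372.

[10] D. Malzahn and M. Opper, Phys. Rev. Lett. **89**, 108302 (2002); Advances in Neural Information Processing Systems **16**, 1189 (2003).

[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[12] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013).

[14] J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015), Theorem 7.2.1.

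[15] M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **61**, 1025 (2008).

[16] N. Littlestone and M. Warmuth, *Relating Data Compression and Learnability*, technical report, University of California, Santa Cruz (1986).
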